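# A short proof of negative curvature for a barrier on a non-hyperbolic power cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriebel recently answered a question of Tunçel by showing that the cone $K=\{(x,y,z)\ge 0: xy^2\ge z^3\}$ is not a hyperbolicity cone, although $-25\log(z(xy^2-z^3))$ is a normal barrier for it with negative curvature. We give a short, self-contained proof. Symmetry reduces the curvature inequality to the direction $(1,1,1)$, where it follows from a second-derivative calculation in one variable. Self-concordance is then a consequence of negative curvature and needs no separate estimate. This also removes the factor 25, lowering the parameter from 100 to 4. One nonreal cube root excludes hyperbolicity.

## 1 The problem and the theorem

Let $K\subset\mathbb R^n$ be a *regular* cone, that is, a closed, convex, pointed cone with interior points. A function $F\in C^3(\operatorname{int}K)$ has *negative curvature* if

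$$D^3F(a)[h,u,u]\le 0\qquad(a\in\operatorname{int}K,\ h\in K,\ u\in\mathbb R^n).\tag{1}$$

In other words, the directional derivative $\partial_hF$ is concave for each $h\in K$. We call $F$ a *normal barrier with parameter $\nu$* if it has positive definite Hessian, tends to $+\infty$ at every boundary point, satisfies $F(ta)=F(a)-\nu\log t$ for $t>0$, and is self-concordant:

$$|D^3F(a)[h,u,u]|\le 2\,\bigl(D^2F(a)[h,h]\bigr)^{1/2}\,D^2F(a)[u,u]\qquad(a\in\operatorname{int}K,\ h,u\in\mathbb R^n).\tag{2}$$

Güler [2, Theorem 6.1] proved that the logarithmic barrier of a hyperbolic polynomial has negative curvature. Tunçel [3, Open Problem 1] asked whether a normal barrier with this property can exist on a convex cone that is *algebraic* (given by homogeneous polynomial inequalities) but is not a hyperbolicity cone. Kriebel [1] found the following example. His Theorem 1 is the case $c=25$.

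**Theorem 1.** *Put*

$$K=\{(x,y,z)\in\mathbb R^3: x,y,z\ge0,\ xy^2\ge z^3\},\qquad P=z(xy^2-z^3),\qquad f=-\log P.$$

*The cone $K$ is regular and algebraic. For every $c\ge1$, the function $cf$ is a normal barrier for $K$ with parameter $4c$ and negative curvature. In particular, this holds for $F=25f$ with parameter $100$. The cone $K$ is not the hyperbolicity cone of any homogeneous polynomial in three variables.*

As noted in [1], this cone occurs in Hildebrand's classification [4, Theorem 3.2], and Roy and Xiao [5, Theorem 2] give it a self-concordant barrier with parameter 3.

The proof in [1] uses the diagonal symmetries of $K$ to normalize the base point $a$. This leaves a two-parameter family of $3\times3$ matrices of third derivatives. Their semidefiniteness is established through factored minors, square identities and several cases. Self-concordance is proved by a separate third-derivative calculation.

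We use the same symmetries to normalize the *direction* $h$ instead. For $h=(1,1,1)$ the cubic $\partial_hP$ factors, and this makes it easy to see that $P/\partial_hP$ is concave. No third derivative of $f$ and no determinant is computed, and no result of [1] is used.

## 2 Geometry, and normality from curvature

We have $K=\{x,y\ge0,\ 0\le z\le x^{1/3}y^{2/3}\}$. Weighted geometric means are concave, so $K$ is a closed convex cone. It is pointed because it lies in the orthant, and algebraic by its definition.

At a point of $K$ with $P>0$, such as $(2,1,1)$, all the defining inequalities are strict. At a point of $K$ with $P=0$, arbitrarily small changes of $z$ lead out of $K$. Hence $K$ is regular, and

$$P>0\ \text{ on }\operatorname{int}K,\qquad P=0\ \text{ on }\partial K.\tag{3}$$

Given negative curvature, these facts are all that normality requires.

**Lemma 2.** *Let $K\subset\mathbb R^n$ be any regular cone, and let $P$ be any homogeneous polynomial of degree $d$ satisfying (3). If $f=-\log P$ has negative curvature, then $cf$ is a normal barrier with parameter $cd$ for every $c\ge1$.*

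*Proof.* Logarithmic homogeneity and divergence at the boundary are immediate. The Hessian of $f$ is homogeneous of degree $-2$, so Euler's identity gives

$$D^3f(a)[a,u,u]=-2D^2f(a)[u,u].\tag{4}$$

Thus (1) with $h=a$ shows that $f$ is convex. Fix $a\in\operatorname{int}K$ and write $\|u\|^2=D^2f(a)[u,u]$.

We claim that $\|u\|\ge1$ whenever $b=a+u\in\partial K$. For $0<s\le1$ the point $b-su$ is interior; put $\varphi(s)=f(b-su)$. Splitting $b=(b-su)+su$ and using (1) and (4), we get

$$0\ge D^3f(b-su)[b,u,u]=-2\varphi''(s)-s\varphi'''(s).$$

So $s^2\varphi''(s)$ is nondecreasing. By (3), $P(b-su)=s^mR(s)$ for an integer $m\ge1$ and a polynomial $R$ with $R(0)>0$. Then $\varphi=-m\log s-\log R$, and the claim follows:

$$\|u\|^2=\varphi''(1)\ge\lim_{s\downarrow0}s^2\varphi''(s)=m\ge1.$$

Consequently $a+u\in K$ whenever $\|u\|\le1$. Since $K$ contains no line, the Hessian is positive definite. If $\|h\|=1$, we may apply (1) to both directions $a\pm h\in K$. By (4), this gives

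$$|D^3f(a)[h,u,u]|\le2\|u\|^2\qquad(u\in\mathbb R^n),$$

which is (2) for $f$. Passing to $cf$ replaces the constant $2$ in (2) by $2/\sqrt c\le2$. ∎

The gradient bound for $F=cf$ follows as usual. Homogeneity gives $\nabla^2F(a)a=-\nabla F(a)$ and $\nabla F(a)^Ta=-cd$, so $\nabla F^T(\nabla^2F)^{-1}\nabla F=cd$.

## 3 Negative curvature from one direction

We return to the cone and the quartic of Theorem 1, and write $\mathbf 1=(1,1,1)$.

**Lemma 3.** *On $\operatorname{int}K$, the derivative $\partial_{\mathbf 1}P$ is positive and the quotient $\Psi=P/\partial_{\mathbf 1}P$ is concave.*

*Proof.* The derivative factors:

$$\partial_{\mathbf 1}P=y^2z+2xyz+xy^2-4z^3=(y+2z)(xy+yz-2z^2).$$

By homogeneity it suffices to work on the slice $y=1$, $z>0$, $x>z^3$. Indeed, $\Psi$ is the perspective $y\,\psi(x/y,z/y)$ of its restriction $\psi$ to this slice, and perspectives preserve concavity. On the slice put

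$$\ell=1+2z,\qquad q=x+z-2z^2,\qquad w=z(1-z)\,\ell^{-1/2}.$$

Since $q=(x-z^3)+z(1-z)^2$, we have $q>0$ and $P=zq-z^2(1-z)^2$. Hence $\partial_{\mathbf 1}P=\ell q>0$ and

$$\psi=\frac z\ell-\frac{w^2}{q}.$$

Fix a point $a$ of the slice, and let the constant $\lambda$ be the value of $w/q$ at $a$. The function

$$\psi_\lambda:=\psi+\frac{(w-\lambda q)^2}{q}=\frac z\ell-2\lambda w+\lambda^2q$$

lies above $\psi$ and agrees with it at $a$. Therefore $\nabla^2\psi(a)\preceq\nabla^2\psi_\lambda(a)$. Now $\psi_\lambda$ is $\lambda^2x$ plus a function of $z$ alone, so we need only show that $\partial_z^2\psi_\lambda(a)\le0$.

With primes denoting derivatives in $z$, we have $(z/\ell)''=-4\ell^{-3}$, $q''=-4$, and

$$w''=-2\ell^{-1/2}-2(1-2z)\ell^{-3/2}+3z(1-z)\ell^{-5/2}=-4\ell^{-3/2}+3w\ell^{-2}.$$

It follows that

$$\partial_z^2\psi_\lambda=-4\bigl(\lambda-\ell^{-3/2}\bigr)^2-6\lambda w\,\ell^{-2}.\tag{5}$$

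At $a$ we have $\lambda w=w^2/q\ge0$, so (5) is nonpositive there. ∎

Let $G$ be the set of $h\in\mathbb R^3$ such that $D^3f(a)[h,u,u]\le0$ for all $a\in\operatorname{int}K$ and all $u$. These conditions are linear in $h$, so $G$ is closed and convex. The map $t\mapsto-1/t$ is increasing and concave for $t>0$. Lemma 3 therefore shows that $\partial_{\mathbf 1}f=-1/\Psi$ is concave, that is, $\mathbf 1\in G$.

Next let $h$ lie on the curved part of the boundary,

$$S=\{h: h_1,h_2,h_3>0,\ h_1h_2^2=h_3^3\}.$$

The matrix $A=\operatorname{diag}(h_1,h_2,h_3)$ maps $\operatorname{int}K$ onto itself, sends $\mathbf 1$ to $h$, and satisfies $P(Aa)=h_3^4P(a)$. Thus

$$D^3f(Aa)[h,Au,Au]=D^3f(a)[\mathbf 1,u,u]\le0,$$

and $S\subset G$.

Finally, every $(x,y,z)\in\operatorname{int}K$ lies between two points of $S$ of the form $(x+s,y-s,z)$. This is because $(x+s)(y-s)^2$ exceeds $z^3>0$ at $s=0$ and vanishes at $s=-x$ and $s=y$. So $G$ contains $\operatorname{int}K$, and hence its closure $K$.

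This proves (1) for $f$ and its positive multiples. Lemma 2 with $d=4$ now gives the barrier assertions of Theorem 1.

## 4 Excluding hyperbolicity

Let a homogeneous polynomial $H$ be *hyperbolic in the direction $e$*: we have $H(e)>0$, and for each real vector $v$ all roots of $t\mapsto H(v+te)$ are real. Let $\Lambda$ be the set of $v$ for which all these roots are negative. The hyperbolicity cone is $\overline\Lambda$. Clearly $e\in\Lambda$. By continuity of roots, $\Lambda$ is open and the largest root is $0$ on $\overline\Lambda\setminus\Lambda$. So $e$ is interior to the cone, and $H$ vanishes on its boundary.

Assume that $\overline\Lambda=K$. Then $e=(e_1,e_2,e_3)$ has positive coordinates. The polynomial $H(\tau^3,1,\tau)$ vanishes for all $\tau>0$, hence for all $\tau\in\mathbb C$. Choose $\tau$ to be a nonreal cube root of $e_1/e_2$, and put $\zeta=e_2\tau-e_3\notin\mathbb R$ and $v=(0,0,1)$. Then

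$$e+\zeta v=e_2\,(\tau^3,1,\tau),$$

so $H(v+\zeta^{-1}e)=0$ by homogeneity. The nonreal root $\zeta^{-1}$ contradicts hyperbolicity. This completes the proof of Theorem 1. ∎

## Verification, attribution, and scope

Every calculation above can be checked by hand. There is also a consistency check against [1], which the proof does not need. Put $t=1/z$ and $s=x/z^3-1$. At the contact point, (5) equals $-2z^7/(q^2\ell^3)$ times

$$2t\bigl(s-3(t-1)\bigr)^2+3s(t-1)^2+3(t-1)^4.$$

Multiplied by $t+2$, this expression is the factor called $R$ in the determinant formula [1, (5)].

The example and its barrier are due to Kriebel [1]. So are the ideas of using diagonal symmetries, of testing only boundary directions, and of taking $v=(0,0,1)$ in Section 4. That section is a shortened form of his argument, with a parametrization of the boundary in place of divisibility and a discriminant.

Combining (1) with (4) to bound third derivatives and to compare Hessians along a segment is a known technique; see [2, Section 7], [6, Section 6] and [7, Proposition 3.2]. Lemma 2 adds the vanishing order of $P$ at the boundary, so that self-concordance becomes a conclusion. For hyperbolic $P$, concavity of $P/\partial_hP$ in a hyperbolicity direction is classical [8], but that result does not apply here. The perspective construction and the formula $w^2/q=\max_\lambda(2\lambda w-\lambda^2q)$ behind $\psi_\lambda$ are textbook convex analysis.

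The range $c\ge1$ is exact: for $c>0$ and $h=u=(1,0,0)$, inequality (2) for $cf$ reduces to $c\le c^{3/2}$. We do not claim that 4 is the least parameter among all negative-curvature barriers for $K$. Nor do we address whether every regular cone has such a barrier.
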